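\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Mcal{\mathcal{M}}

\title{\bf Existence of optimal measure quantizers:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Turinici's existence theorem for measure quantization. The theorem says that a signed measure of positive mass has a best approximation, in a kernel distance, by $Q$ Dirac masses with nonnegative weights, fixed or free. It applies to the Huber-energy kernels, the Gaussian kernel and general classes of unbounded kernels. We allow the Dirac masses to sit at infinity, where they keep their self-energy and interact with nothing. Completing a square shows that the resulting loss is lower semicontinuous on a compact space. A minimizer has no mass at infinity: for the unbounded kernels the cost would be infinite, and for the Gaussian kernel moving the mass back lowers the loss on average. The hypotheses are the original ones or weaker. The proof also covers free weights for the Huber-energy exponents $1<r<2$, a case originally stated without proof.
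\end{abstract}

\section{Introduction}

\subsection{Motivation}

To quantize a finite signed measure $\eta$ on $\R^N$ is to replace it by a nearby measure of the form $\delta_{\alpha,X}=\sum_{q=1}^Q\alpha_q\delta_{x_q}$. When the error is measured by a kernel distance, it is not obvious that a best choice exists. The points may drift to infinity, and a point whose weight tends to zero on the way may still contribute to the error.

The main theoretical result of Turinici \cite{T} is that a best choice does exist. It consists of four statements, all of which are proved here.

\begin{center}
\begin{tabular}{llll}
\hline
Kernel & Weights & In \cite{T} & Here\\
\hline
measure coercive & fixed & Prop.~13 & Prop.~\ref{p:coercive}\\
Huber-energy, $0<r<2$ & fixed or free & Cor.~14, Rem.~16 & Prop.~\ref{p:HE}\\
unbounded, bounded below & free & Prop.~15 & Prop.~\ref{p:general}\\
Gaussian & fixed or free & Prop.~19, Cor.~33 & Prop.~\ref{p:gauss}\\
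\hline
\end{tabular}
\end{center}

The first statement assumes coercivity and is an instance of the Weierstrass theorem. The work lies in the other three, which have separate proofs in \cite{T}. We deduce all three from one elementary fact, Lemma~\ref{l:lsc}. The results of \cite{T} on statistical estimators are independent of existence and are not discussed.

Section~\ref{s:existence} contains the statements and Section~\ref{s:further} some complements. Appendix~\ref{s:kernels} recalls the standard facts on kernels that we need, and Appendix~\ref{s:proofs} contains the proofs. No result of \cite{T} is used.

\subsection{Relationship with the literature}

\subsubsection{The original proof}

For Huber-energy kernels with fixed weights, \cite{T} proves a coercivity criterion that applies when $r\le1$. It then proves an inequality between distances with different exponents and uses it to transfer coercivity to $r>1$. For free weights, it bounds a minimizing sequence and identifies the weak limit of the escaping part in a Hilbert space. For the Gaussian kernel, it uses a second weak convergence argument, a wide Gaussian cutoff with a convolution identity, and a competing sequence whose escaping points move away from each other. None of these steps is needed below.

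We do keep several ideas from \cite{T}. The expression \eqref{e:F} appears in its Gaussian proof as a lower bound along a minimizing sequence, and that proof also ends by bringing one point back to a location found by averaging. The quotient in \eqref{e:decay} appears in its proof for free weights. The representation of Huber-energy kernels by Gaussians, which goes back to Schoenberg \cite{S}, is its Corollary~10.

What is new is to minimize \eqref{e:F} itself, to read its semicontinuity term by term from the identity \eqref{e:square}, and to observe that the representation by Gaussians remains true when some points are at infinity. This last observation replaces all the coercivity estimates.

\subsubsection{Other work on kernel quantization}

Fornasier and H\"utter \cite{FH} treated the quantization of probability laws with equal weights, for the kernels $|x-y|^r$, $1\le r<2$. They obtain lower semicontinuity from a Fourier representation and compactness from a separate moment bound. Our use of an integral of nonnegative terms is in the same spirit, but requires no moment bound or tightness argument. For power kernels, sharp quantization rates are proved in \cite{CFFM} and the particle dynamics is studied in \cite{RSW}.

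Logarajah, Knoblauch and Sharrock \cite{LKS} study the stationary configurations for the one-dimensional Gaussian kernel. They use, as we do, that the integral of this kernel against Lebesgue measure is constant. Apart from \cite{T}, we know of no proof of the existence theorem in its full generality.

\subsubsection{Vector quantization and compactness methods}

Allowing codewords at infinity is a classical device in vector quantization, see \cite{SG}. Excluding loss of mass by comparison with a problem at infinity is the idea behind concentration-compactness \cite{L}. Decay of normalized kernels, as in \eqref{e:decay}, is known in best kernel approximation as a boundary vanishing condition, see \cite{Q}.

\section{Existence of the optimal quantizer}\label{s:existence}

\subsection{Notations}

Throughout, $k$ is a symmetric positive semidefinite kernel on $\R^N$ such that
\[
h(x,y)=k(x,x)+k(y,y)-2k(x,y)
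\]
is continuous. Put $\rho(x)=\sqrt{k(x,x)}$. Then $k$ is continuous and
\begin{equation}\label{e:CS}
|k(x,y)|\le\rho(x)\rho(y),
\end{equation}
see Appendix~\ref{s:kernels}. Let $\Mcal_k$ be the space of finite signed Borel measures $\mu$ with $\int\rho\,d|\mu|<\infty$. It carries the seminorm given by
\[
\|\mu\|_k^2=\iint k(x,y)\,\mu(dx)\,\mu(dy).
\]

Fix an integer $Q\ge1$, a target $\eta\in\Mcal_k$ of total mass $m=\eta(\R^N)\ge0$, and a nonempty closed set of admissible weights
\[
A\subset\Big\{\alpha\in[0,\infty)^Q:\ \sum_q\alpha_q=m\Big\}.
\]
The weights are \emph{fixed} when $A$ is a single point and \emph{free} when $A$ is the whole simplex. The quantization problem is
\begin{equation}\label{e:P}
\text{minimize }\ \|\delta_{\alpha,X}-\eta\|_k^2\quad\text{over }\alpha\in A,\ \ X=(x_q)_{q=1}^Q\in(\R^N)^Q .
\end{equation}

The Gaussian kernels are $g_s(x,y)=e^{-s|x-y|^2}$, $s>0$. The Huber-energy kernel with parameters $0<r<2$ and $a\ge0$ is given by
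\begin{equation}\label{e:HE}
h(x,y)=(a^2+|x-y|^2)^{r/2}-a^r,\qquad
k(x,y)=\frac{h(x,0)+h(y,0)-h(x,y)}2 .
\end{equation}

\subsection{Points at infinity}

Let $S=\R^N\cup\{\infty\}$ be the one-point compactification of $\R^N$. The space $K=A\times S^Q$ is compact and metrizable. We say that $(\alpha,X)\in K$ has \emph{mass at infinity} if $x_q=\infty$ and $\alpha_q>0$ for some $q$. We use the convention $0\cdot\infty=0$.

\begin{definition}[extended loss]
Suppose that $k(x,x)\to\kappa\in(0,\infty]$ as $|x|\to\infty$. Define $F_k:K\to[0,\infty]$ by
\begin{equation}\label{e:F}
F_k(\alpha,X)=\|\xi-\eta\|_k^2+\kappa\sum_{q:\,x_q=\infty}\alpha_q^2,
\qquad\text{where }\ \xi=\sum_{q:\,x_q\ne\infty}\alpha_q\delta_{x_q}.
\end{equation}
\end{definition}

When all the points are finite, $F_k$ is the loss in \eqref{e:P}.

\begin{lemma}\label{l:reduce}
If $F_k$ is lower semicontinuous, it has a minimizer in $K$. If this minimizer has no mass at infinity, which is automatic when $\kappa=\infty$, then problem \eqref{e:P} has a solution.
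\end{lemma}

\begin{proof}
A minimizer exists because $K$ is compact. The minimum is finite, which excludes mass at infinity when $\kappa=\infty$. If there is no mass at infinity, the points at $\infty$ have zero weight and can be moved to $0$ without changing $F_k$.
\end{proof}

Semicontinuity will come from the condition
\begin{equation}\label{e:decay}
\lim_{|x|\to\infty}\frac{k(x,y)}{\rho(x)}=0\qquad\text{for every }y\in\R^N .
\end{equation}

\begin{lemma}\label{l:lsc}
Suppose that $k(x,y)\ge0$ and $\rho(x)>0$ for all $x,y$, that $k(x,x)\to\kappa\in(0,\infty]$, and that \eqref{e:decay} holds. Then $F_k$ is lower semicontinuous. This applies in particular to every Gaussian kernel, with $\kappa=1$.
\end{lemma}

\begin{proof}
See Section~\ref{pf:lsc}.
\end{proof}

\subsection{Existence for unbounded kernels}

Following \cite{T}, call $h$ \emph{measure coercive} if $\|\delta_{\beta,X}-\delta_0\|_k\to\infty$ as $|X|\to\infty$, for every finite probability vector $\beta$ with positive entries. (Zero entries must be excluded, since a point of zero weight does not affect the measure.)

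\begin{proposition}[measure coercive kernels]\label{p:coercive}
If $h$ is measure coercive and the weights are fixed, then problem \eqref{e:P} has a solution.
\end{proposition}

\begin{proof}
See Section~\ref{pf:coercive}.
\end{proof}

The next three propositions hold for every $A$, and so for both fixed and free weights.

\begin{proposition}[Huber-energy kernels]\label{p:HE}
Let $k$ be the kernel \eqref{e:HE}, with $0<r<2$ and $a\ge0$. Then problem \eqref{e:P} has a solution for every finite signed measure $\eta$ with $m\ge0$ and $\int|x|^{r/2}\,|\eta|(dx)<\infty$. Moreover, $h$ is measure coercive.
\end{proposition}

\begin{proof}
See Section~\ref{pf:HE}.
\end{proof}

\begin{proposition}[kernels bounded below]\label{p:general}
Suppose that $k$ is bounded below, that $k(x,x)\to\infty$ as $|x|\to\infty$, and that \eqref{e:decay} holds. Then problem \eqref{e:P} has a solution.
\end{proposition}

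\begin{proof}
See Section~\ref{pf:general}.
\end{proof}

In place of \eqref{e:decay}, \cite[Proposition~15]{T} assumes that $k(\cdot,y)$ is bounded for each $y$. This implies \eqref{e:decay}, since $\rho(x)\to\infty$.

\subsection{Existence for the Gaussian kernel}

\begin{proposition}[Gaussian kernel]\label{p:gauss}
Let $k=g_s$ with $s>0$. Then problem \eqref{e:P} has a solution for every finite signed measure $\eta$ with $m\ge0$.
\end{proposition}

\begin{proof}
See Section~\ref{pf:gauss}.
\end{proof}

\section{Further theoretical results}\label{s:further}

\subsection{Other domains and kernels}

\begin{remark}
As in \cite{T}, we work on $\R^N$. Propositions \ref{p:coercive}--\ref{p:general} hold on any closed set $\mathcal X\subset\R^N$ containing $0$, with the same proofs and $S=\mathcal X\cup\{\infty\}$.
\end{remark}

\begin{remark}
The proof of Proposition~\ref{p:gauss} applies to any positive semidefinite kernel $\varphi(x-y)$ on $\R^N$ such that $\varphi$ is continuous, nonnegative, integrable, vanishes at infinity and has $\varphi(0)>0$. One takes $\kappa=\varphi(0)$ and replaces $(\pi/s)^{N/2}$ by $\int\varphi$. This includes the Laplace and Mat\'ern kernels. An extension to other bounded kernels is anticipated in \cite[Remark~32]{T}.
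\end{remark}

\subsection{Measure coercivity is not enough for free weights}

Proposition~\ref{p:coercive} cannot be extended to free weights.

\begin{example}
Let $N=1$, $Q\ge2$ and $k(x,y)=\frac12(|x|+|y|-|x-y|)+xy$. For a finitely supported $\sigma$ of total mass zero,
\[
\|\sigma\|_k^2=\int_\R\sigma\big((-\infty,t]\big)^2\,dt+\Big(\int x\,\sigma(dx)\Big)^2 .
\]
The first term comes from the kernel \eqref{e:HE} with $r=1$, $a=0$, so $h$ is measure coercive by Proposition~\ref{p:HE}.

Take $\eta=2\delta_0-\delta_1$ and $\sigma=\mu-\eta$, where $\mu$ is a finitely supported probability law. The distribution function of $\eta$ equals $2$ on $[0,1)$. Hence the first term is at least $1$, with equality only for $\mu=\delta_0$, and in that case the second term equals $1$. So the loss always exceeds $1$. For $\mu=(1-\frac1n)\delta_0+\frac1n\delta_{-n}$ the loss is $1+\frac1n$. The infimum is therefore not attained.
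\end{example}

\section{Conclusions}

Once points at infinity are allowed and charged their self-energy, optimal quantization becomes the minimization of a lower semicontinuous function on a compact space. Fixed and free weights are then handled together, as are all Huber-energy exponents $0<r<2$. Apart from the basic facts needed to define the distance, the proof uses only the Cauchy--Schwarz inequality, dominated convergence, Fatou's lemma and Fubini's theorem.

\appendix

\section{Appendix: standard facts on kernels}\label{s:kernels}

By the Moore--Aronszajn theorem \cite{A}, every symmetric positive semidefinite kernel has the form $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for some map $\Phi$ into a real Hilbert space. The Cauchy--Schwarz inequality then gives \eqref{e:CS}. Since $h(x,y)=\|\Phi(x)-\Phi(y)\|^2$, the continuity of $h$ implies that of $\Phi$ and of $k$. For $\mu\in\Mcal_k$ the Bochner integral $\int\Phi\,d\mu$ exists and has norm $\|\mu\|_k$. Thus $\|\cdot\|_k$ is a seminorm, and the loss in \eqref{e:P} is continuous on $A\times(\R^N)^Q$.

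The kernel $g_s$ is positive semidefinite because $g_s(x,y)=\mathbb E\,e^{iZ\cdot(x-y)}$ for $Z\sim\mathcal N(0,2sI)$. We write $\Phi_s$ for a corresponding map.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:lsc}}\label{pf:lsc}

Define
\[
u(x)=\int\frac{k(x,y)}{\rho(x)}\,\eta(dy)\quad(x\in\R^N),\qquad u(\infty)=0 .
\]
By \eqref{e:CS} the integrand is bounded by the $|\eta|$-integrable function $\rho(y)$. By dominated convergence and \eqref{e:decay}, $u$ is continuous on $S$.

Put $\rho(\infty)=\sqrt\kappa$, so that $\rho:S\to(0,\infty]$ is continuous. For $p\neq q$, read $k(x_p,x_q)$ as $0$ when $x_p$ or $x_q$ is $\infty$. Expanding \eqref{e:F} and completing the square gives, on all of $K$,
\begin{equation}\label{e:square}
\begin{split}
F_k(\alpha,X)={}&\|\eta\|_k^2-\sum_q u(x_q)^2\\
&+\sum_{p\ne q}\alpha_p\alpha_q\,k(x_p,x_q)+\sum_q\big(\alpha_q\rho(x_q)-u(x_q)\big)^2 .
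\end{split}
\end{equation}

The first line is continuous. Each term in the second line is nonnegative and vanishes wherever it is discontinuous. Indeed, a cross term can be discontinuous only where $x_p$ or $x_q$ is $\infty$, and a square only where $\alpha_q=0$ and $x_q=\infty$. A nonnegative function that vanishes at its discontinuities is lower semicontinuous. Hence $F_k$ is lower semicontinuous. \qed

\subsection{Proof of Proposition~\ref{p:coercive}}\label{pf:coercive}

The argument is the usual one, as in \cite{T}. Discard the points of zero weight. If none remain, the loss is constant. Otherwise $m>0$, and
\[
\|\delta_{\alpha,X}-\eta\|_k\ \ge\ m\,\|\delta_{\alpha/m,X}-\delta_0\|_k-\|m\delta_0-\eta\|_k\ \longrightarrow\ \infty
\]
as $|X|\to\infty$. The left side is continuous in $X$, so it attains its minimum. \qed

\subsection{Proof of Proposition~\ref{p:HE}}\label{pf:HE}

Here $\rho(x)\sim|x|^{r/2}$ at infinity, so $\eta\in\Mcal_k$ and $\kappa=\infty$.

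\medskip\noindent\emph{The kernel as an integral of Gaussians.}
For $t\ge0$ the integral $\int_0^\infty(1-e^{-st})s^{-1-r/2}\,ds$ converges, because $0<r<2$. By scaling, it equals $t^{r/2}$ times a positive constant. Subtracting its value at $t=a^2$ from its value at $t=a^2+|x-y|^2$ gives
\[
h(x,y)=2\int_0^\infty\big(1-g_s(x,y)\big)\,\lambda(ds),\qquad
\lambda(ds)=c_r\,e^{-a^2s}s^{-1-r/2}\,ds,
\]
with $c_r>0$. The measure $\lambda$ has infinite mass near $s=0$. By \eqref{e:HE} we have $k=\int k_s\,\lambda(ds)$, where
\begin{align*}
k_s(x,y)&=g_s(x,y)-g_s(x,0)-g_s(y,0)+1\\
&=\langle\Phi_s(x)-\Phi_s(0),\,\Phi_s(y)-\Phi_s(0)\rangle .
\end{align*}
In particular $k$ is positive semidefinite. Applying Cauchy--Schwarz twice,
\[
\int|k_s(x,y)|\,\lambda(ds)\le\int\sqrt{k_s(x,x)\,k_s(y,y)}\,\lambda(ds)\le\rho(x)\rho(y).
\]
So Fubini's theorem applies, and for every $\sigma\in\Mcal_k$ of total mass zero,
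\begin{equation}\label{e:mix}
\|\sigma\|_k^2=\int\|\sigma\|_{k_s}^2\,\lambda(ds)=\int\|\sigma\|_{g_s}^2\,\lambda(ds).
\end{equation}
The last equality holds because each term of $k_s-g_s$ depends on at most one variable, and so integrates to zero against $\sigma\otimes\sigma$.

\medskip\noindent\emph{The same formula for the extended loss.}
We claim that
\begin{equation}\label{e:mixF}
F_k=\int F_{g_s}\,\lambda(ds)\qquad\text{on all of }K .
\end{equation}
The integrand is continuous in $s$, by dominated convergence. If there is no mass at infinity, \eqref{e:mixF} is \eqref{e:mix} with $\sigma=\xi-\eta$. If $x_q=\infty$ and $\alpha_q>0$, both sides are infinite: the left because $\kappa=\infty$, the right because $F_{g_s}(\alpha,X)\ge\alpha_q^2$ and $\lambda$ has infinite mass.

Each $F_{g_s}$ is nonnegative, and is lower semicontinuous by Lemma~\ref{l:lsc}. By \eqref{e:mixF} and Fatou's lemma, $F_k$ is lower semicontinuous. Lemma~\ref{l:reduce} now gives a solution of \eqref{e:P}.

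\medskip
For the last assertion, take $\eta=\delta_0$ and a fixed probability vector of positive weights. The sets $\{F_k\le C\}$, $C<\infty$, are compact and contain only configurations of finite points. They are therefore bounded in $(\R^N)^Q$, which is measure coercivity. \qed

\subsection{Proof of Proposition~\ref{p:general}}\label{pf:general}

Adding a positive constant to $k$ preserves the hypotheses and the space $\Mcal_k$. It does not change the loss in \eqref{e:P}, because $\delta_{\alpha,X}-\eta$ has total mass zero. We may therefore assume that $k(x,y)\ge1$ for all $x,y$. Lemmas~\ref{l:lsc} and~\ref{l:reduce} then apply with $\kappa=\infty$. \qed

\subsection{Proof of Proposition~\ref{p:gauss}}\label{pf:gauss}

By Lemmas~\ref{l:lsc} and~\ref{l:reduce}, $F_{g_s}$ has a minimizer $(\alpha,X)$, and it suffices to show that it has no mass at infinity. Suppose that $x_q=\infty$ and $\alpha_q>0$. Then $\xi(\R^N)<m$.

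For $y\in\R^N$, let $X^y$ be obtained from $X$ by moving $x_q$ to $y$. The self-energy $\alpha_q^2$ is the same in both configurations, so
\[
0\le F_{g_s}(\alpha,X^y)-F_{g_s}(\alpha,X)=2\alpha_q\int e^{-s|y-z|^2}\,(\xi-\eta)(dz).
\]
Integrating over $y\in\R^N$ and using Fubini's theorem gives
\[
0\le2\alpha_q\,(\pi/s)^{N/2}\,\big(\xi(\R^N)-m\big)<0,
\]
a contradiction. \qed

\end{document}
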